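# Typical Two-Body IQP Born Machines Are Efficiently Learnable on Every Bounded-Degree Graph

Claude

*Autonomous unpublished manuscript*

## Abstract

Instantaneous quantum polynomial circuit Born machines (IQP-QCBMs) are trained classically by matching low-order moments. Their critical rank determines whether this training has a usable gradient, but a usable gradient does not show that the target distribution can be learned. We prove learning guarantees in total variation distance. The target is an IQP circuit on a known graph of maximum degree $\Delta$, with a gate on every vertex and edge and with uniformly random or smoothed angles. The learner sees only its classical output samples.

For every graph, a classical algorithm learns such a target with high probability in time $n^{\mathrm{poly}(\Delta)}$. On connected graphs with more than $2\Delta^2$ vertices, moments of weight at most four suffice, and every IQP model on that graph that matches them accurately is close to the target. For uniform angles on triangle-free graphs and sparse Erdős–Rényi graphs, weight two suffices and the cost is $\mathrm{poly}(n,2^\Delta)$. A statistical-query lower bound matches this exponential dependence when all degrees are comparable. For these architectures, polynomial-time statistical-query learning is therefore possible exactly when the single-qubit critical ranks are $O(\log n)$. Finally, assuming the sparse-IQP hardness conjecture and noncollapse of the polynomial hierarchy, we give a smoothed degree-three ensemble that is both efficiently learnable and classically hard to sample on average.

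## 1 Introduction

An IQP-QCBM generates bitstrings by measuring a circuit of commuting gates. Its parity moments can be evaluated classically. One can thus minimize the maximum mean discrepancy (MMD) on a classical computer and reserve the quantum device for sampling [2].

Shen, Pielawa, Dunjko and Wang [1] computed the gradient variances of these moments in terms of a *critical rank*. They showed that lattices and sparse Erdős–Rényi (ER) graphs avoid barren plateaus for low-weight kernels. They also noted that this is only a necessary condition for successful training.

Two obstacles remain. First, the loss is nonconvex, so a good minimizer may be hard to find. Second, even zero loss may say little, because distributions with the same low-order moments can have disjoint supports. The second obstacle bears directly on quantum advantage. Sampling hardness concerns total variation (TV) distance, and classical samplers can reproduce the training moments in several regimes [3, 4].

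In this work, we remove both obstacles for typical targets in the model class, when the graph is known and has low degree. Our main result covers every graph, with no assumption on geometry, girth or expansion. It gives a learning algorithm that runs in polynomial time for bounded degree and in quasi-polynomial time for polylogarithmic degree. On large connected graphs, it also shows that the MMD loss certifies TV accuracy for every IQP model on the graph, however that model was trained.

For lattices and sparse ER graphs we obtain a sharper result. The learning cost is polynomial in $n$ and in the inverse gradient variance computed in [1]. In particular, the anti-concentrated ER ensemble of [1] is learnable in polynomial time. Table 1 summarizes the bounds.

**Table 1.** Learning a target with uniform angles on a known graph, at small constant error and failure probability. Lower bounds refer to statistical queries.

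| Architecture | Largest single-qubit critical rank | Moment weight used | Cost |
|---|---|---|---|
| Any connected graph, $n>2\Delta^2$ | $\Delta+1$ | 4 | $n^{\mathrm{poly}(\Delta)}$ |
| Any triangle-free graph | $\Delta+1$ | 2 | $\mathrm{poly}(n,2^\Delta)$ |
| 2D rectangular lattice | $5$ | 2 | $\mathrm{poly}(n)$ |
| ER graph, $2\ln n\le np\le n^{1/9}$ | $\Theta(np)$ | 2 | $2^{\Theta(np)}$ |
| Complete graph | $n$ | – | $2^{\Omega(n)}$ |

We also revisit the coexistence of trainability and hardness. In [1], the gradient formulas concern uniform angles, while hardness is inherited from a discrete set of angles of measure zero. Under the same complexity assumptions, we give a single ensemble that is both learnable and hard to sample on average.

## 2 Background and related work

**Notations.** Let $G=(V,E)$ have $n\ge2$ vertices and maximum degree $\Delta$. We write $N(v)$ for the set of neighbors of $v$. We add a vertex $0$ joined to all of $V$, and denote the enlarged vertex and edge sets by $\hat V$ and $\hat E$. A single-qubit gate on $v$ is indexed by the edge $0v$, abbreviated to $v$. For $A\subseteq V$, let $\mathrm{cut}(A)$ be the set of edges of $\hat E$ with exactly one end in $A$. Throughout, $\varepsilon,\delta\in(0,1/2)$.

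**Definition 2.1 (Two-body IQP-QCBM).** The distribution $q_\theta$ is obtained by measuring every qubit of
$$\prod_{v\in V}e^{\mathrm i\theta_vZ_v}\prod_{xy\in E}e^{\mathrm i\theta_{xy}Z_xZ_y}\,|+\rangle^{\otimes n}$$
in the $X$ basis. Its moment at $A\subseteq V$, of weight $|A|$, is $C_\theta(A)=\mathbb E_{\omega\sim q_\theta}(-1)^{\sum_{v\in A}\omega_v}$.

We put $\phi_e=2\theta_e$ and write $c_e,s_e,t_e$ for its cosine, sine and tangent. We abbreviate $C_\theta(\{x,y\})$ to $C(xy)$, and similarly for other sets.

For a target $q_\theta$ and a kernel with spectral measure $\Lambda$, the MMD loss is [2, 5]
$$\mathcal L(\theta')=\sum_A\Lambda(A)\big(C_\theta(A)-C_{\theta'}(A)\big)^2 .$$
Let $\lambda_k=\min_{1\le|A|\le k}\Lambda(A)$. The Gaussian kernel of bandwidth $\Theta(n)$ discussed in [1] has $\lambda_k=\Omega(n^{-k})$ for fixed $k$.

For these circuits, the critical rank $r^A$ is the number of vertices of $G$ that lie in $A$ or are adjacent to it. For uniform angles, [1] proves
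$$\mathbb E\,C_\theta(A)^2=2^{-r^A},\qquad \mathrm{Var}\big[\partial_{\theta_e}C_\theta(A)\big]=2^{2-r^A}\quad\text{for }e\in\mathrm{cut}(A).\tag{1}$$
Hence every parameter has some moment with inverse-polynomial gradient variance if and only if $\Delta=O(\log n)$.

**Definition 2.2 (Smooth angles).** Random angles are *$\kappa$-smooth* if they are independent and each has density at most $\kappa$ relative to the uniform measure on $[0,2\pi)$.

Uniform angles have $\kappa=1$. Arbitrary angles perturbed by independent uniform noise of width $\sigma\le1$ have $\kappa=O(1/\sigma)$.

**Definition 2.3 (Learning).** A learner receives $G$ and samples of $q_\theta$. It *$(\varepsilon,\delta)$-learns* the target if it returns $\hat\theta$ with $\mathrm{TV}(q_{\hat\theta},q_\theta)\le\varepsilon$, with probability at least $1-\delta$ over the target and the samples. A *statistical-query* (SQ) learner [6] instead asks for expectations of functions $g:\{0,1\}^n\to[-1,1]$, which are answered within a tolerance $\tau$.

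All our algorithms use only estimates of moments, so they are SQ learners.

Learning from samples in one fixed basis is hard for broad circuit classes [7], and SQ lower bounds hold for sufficiently deep random circuits [8]. The efficient algorithms for shallow circuits in [9, 10] and for phase states in [11] use varied inputs or measurement bases, which our learner does not have.

Two recent results are closer to our setting. Beasley and Montanaro [12] reconstruct a graph from IQP samples when all edges share a chosen small angle. Kurkin, Molteni and Dunjko [13] prove conditional learning separations by embedding specially constructed hard distributions in IQP-QCBMs. Our problem is to identify a target with independent unknown angles on a prescribed graph. The limits of moment matching for general distributions are discussed in [14, 15]. Our certificates are consistent with those limits because both the target and the model are IQP distributions on $G$.

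## 3 Main results

Section 3.1 treats arbitrary graphs. Section 3.2 gives sharper bounds for particular architectures, together with a lower bound. Section 3.3 relates learnability to sampling hardness. All proofs are in Appendix A.

### 3.1 Learning on an arbitrary graph

**Theorem 3.1 (Learning from classical samples).** Let $G$ be any graph and let $\theta$ be $\kappa$-smooth. The following hold with
$$M=\big(\kappa n/(\varepsilon\delta)\big)^{\mathrm{poly}(\Delta)},$$
where the polynomial is universal.

(a) A classical algorithm $(\varepsilon,\delta)$-learns $q_\theta$ using at most $M$ samples and time $M$.

(b) Suppose every component of $G$ has more than $2\Delta^2$ vertices. Then the algorithm uses only moments of weight at most four. Moreover, with probability at least $1-\delta$ over $\theta$, every $\theta'$ on $G$ and every kernel with $\lambda_4>0$ satisfy
$$\mathcal L(\theta')\le\lambda_4/M\quad\Longrightarrow\quad \mathrm{TV}(q_{\theta'},q_\theta)\le\varepsilon .$$

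In particular, on the graphs in (b), the moments of weight at most four determine $q_\theta$ within the model class for almost every $\theta$.

**Remark 3.2 (Some targets must be excluded).** Take an even cycle with $n\ge10$, with $\theta_e=\pi/4$ on edges and $\theta_v=0$ on vertices. By (3) below, all moments of weight one to four vanish, and $C(V)=1$. Changing one $\theta_v$ to $\pi/2$ preserves the vanishing moments and gives $C(V)=-1$. The two distributions have disjoint supports.

The proof of Theorem 3.1 has two ingredients. The first reduces learning to finding the magnitudes of the two-qubit angles.

**Proposition 3.3 (Magnitudes and pair moments suffice).** Let $\theta$ be $\kappa$-smooth on any graph. Call the numbers $C_\theta(A)$ for $|A|\le2$ and $c_e^2$ for $e\in E$ the *data* of $\theta$. There is $M_0=\mathrm{poly}(n,(2\kappa)^\Delta,1/\delta)$ such that, with probability at least $1-\delta$, the following hold for all $\eta\in(0,1)$.

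(a) From $\eta$-approximations of the data, one can compute $\hat\theta$ with $\mathrm{TV}(q_{\hat\theta},q_\theta)\le M_0\eta$ in time $\mathrm{poly}(M_0,\log(1/\eta))$.

(b) Every $\theta'$ whose data are within $\eta$ of those of $\theta$ satisfies $\mathrm{TV}(q_{\theta'},q_\theta)\le M_0\eta$.

The second ingredient determines each magnitude from a small system of moment equations.

**Proposition 3.4 (Local identification).** There is a polynomial $\Pi$ with the following property. Let $e\in E$ lie in a component with more than $2\Delta^2$ vertices. There is an explicit family of at most $\Pi(\Delta)$ moments, each of weight at most four, that together depend on at most $\Pi(\Delta)$ angles. For each $0<\eta\le\delta^{\Pi(\Delta)}$, outside a set of these angles of uniform measure at most $\delta$, every $\theta'$ that matches these moments within $\eta$ satisfies
$$|\cos^2\phi'_e-\cos^2\phi_e|\le\eta^{1/3}.$$

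A Jacobian computation alone cannot prove this, since it does not exclude distant solutions. Our argument first sets aside all moments that involve $\phi_e$. We show that the remaining moments confine the relevant functions of the nearby angles to a short list of candidates. This list is independent of $\phi_e$. As $\phi_e$ varies, two further moments trace out an ellipse, and each candidate predicts its own ellipse. A random point of the true ellipse is unlikely to be close to a substantially different one, which rules out wrong magnitudes.

Obtaining uniqueness from rigidity that survives a deletion is inspired by the theory of global graph rigidity [16, 17].

### 3.2 Impact of the architecture on the learning cost

Call a graph *triangle-sparse* if either of the following holds:

- it has no triangles;
- it has minimum degree at least three, and no set of at most seven vertices spans more edges than vertices.

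**Theorem 3.5 (Cost exponential in the critical rank).** Let $G$ be triangle-sparse and let $\theta$ be $\kappa$-smooth. Then $q_\theta$ can be $(\varepsilon,\delta)$-learned from moments of weight at most two, with samples and time $\mathrm{poly}(n,(2\kappa)^\Delta,1/\varepsilon,1/\delta)$. Moreover, with probability at least $1-\delta$, every $\theta'$ on $G$ and every kernel with $\lambda_2>0$ satisfy
$$\mathrm{TV}(q_{\theta'},q_\theta)\le \mathrm{poly}\big(n,(2\kappa)^\Delta,1/\delta\big)\sqrt{\mathcal L(\theta')/\lambda_2}.$$

An exponential dependence on the degree is necessary for SQ learners.

**Theorem 3.6 (Lower bound).** Let $G$ have minimum degree $d$ and let $\theta$ be uniform. An SQ algorithm that $(1/50,1/50)$-learns $q_\theta$ with $T$ queries of tolerance $\tau$ satisfies $T/\tau^2\ge2^d/12$. This holds even if it may output an arbitrary distribution.

**Corollary 3.7 (Critical rank and learnability).** Consider uniform angles on a family of graphs with minimum degree $\Omega(\Delta)$, and take $\varepsilon=\delta=1/50$. Define the cost of an SQ learner as its running time plus $1/\tau$.

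(a) Quasi-polynomial cost is achievable if and only if $\Delta\le(\log n)^{O(1)}$.

(b) If the graphs are triangle-sparse, polynomial cost is achievable if and only if $\Delta=O(\log n)$. Equivalently, every parameter has a moment with inverse-polynomial gradient variance.

**Example 3.8 (Lattices).** Rectangular lattices are triangle-free, so Theorem 3.5 gives polynomial-time learning. Theorem 3.1 gives the same conclusion for the triangular lattice and for lattices with interactions of any fixed range.

**Example 3.9 (Sparse ER graph).** Let $2\ln n\le np\le n^{1/9}$. Chernoff bounds show that all degrees are $\Theta(np)$ with high probability. The expected number of subgraphs with $k\le7$ vertices and $k+1$ edges is $O((np)^8/n)=o(1)$. Thus the graph is triangle-sparse with high probability, and the SQ cost for uniform angles is $2^{\Theta(np)}$. For $p=c\ln n/n$ with constant $c>2$, the ensemble is both anti-concentrated [1] and learnable in polynomial time.

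**Example 3.10 (Complete graph).** Theorem 3.6 gives an SQ cost of $2^{\Omega(n)}$.

### 3.3 Classical non-simulability and learnability

Let $\mathcal D_n$ be the sparse IQP ensemble of [18], in the parametrization of [1]. Its graph is $G(n,c\ln n/n)$ for a sufficiently large constant $c$. Its edge angles are uniform on $\{0,\pi/8,\pi/4,3\pi/8\}$, and its vertex angles are independent uniform multiples of $\pi/8$ modulo $\pi$. Write $P_{\mathsf C}$ for the output distribution of an instance $\mathsf C$.

We use the sparse-IQP hardness conjecture [18, Conjecture 8] in the following form. For some constant $c_0<1/5$, it is #P-hard to approximate $P_{\mathsf C}(0)$ to relative error $1/4+o(1)$ on an arbitrary $c_0$ fraction of $\mathcal D_n$.

**Theorem 3.11 (A learnable ensemble that is hard to sample).** Assume this conjecture and noncollapse of the polynomial hierarchy. There are a constant $\varepsilon_0>0$ and an efficiently samplable ensemble of pairs $(G,\theta)$, with $G$ triangle-free and of degree at most three, such that:

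1. $q_\theta$ is classically $(\varepsilon,\delta)$-learnable in time polynomial in the number of qubits, $1/\varepsilon$ and $1/\delta$.
2. No uniform polynomial-time classical algorithm, given $(G,\theta)$, samples $q_\theta$ with expected TV error at most $\varepsilon_0$ for all large sizes.

## 4 Conclusions and Limitations

We showed that typical two-body IQP distributions on any known bounded-degree graph can be learned classically in polynomial time. On large connected graphs, a small low-weight MMD loss certifies the whole distribution. For triangle-sparse graphs with comparable degrees, the critical-rank condition for visible gradients is exactly the condition for efficient SQ learning.

The results have several limitations. The target must belong to the model class, and the graph must be known. Our algorithms are not gradient descent, and we do not exclude local minima of large loss. For general graphs of logarithmic degree we obtain only quasi-polynomial time, and the exponent in Theorem 3.1 is large. Finally, Theorem 3.11 is conditional. It concerns sampling from a circuit description in a smoothed ensemble, and does not establish hardness for uniform angles.

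## A Proof of Theorems

### A.1 Moment formulas and a small-ball estimate

For $z\in\{\pm1\}^{\hat V}$ and $e=xy$, write $z_e=z_xz_y$. Commuting the $X$ string through the gates gives the standard formula [1, 2]
$$C(A)=\mathbb E_z\exp\Big(\mathrm i\sum_{e\in\mathrm{cut}(A)}\phi_ez_e\Big)=\mathbb E_z\prod_{l\in\hat V\setminus A}\cos\Big(\sum_{x\in A}\phi_{xl}z_x\Big),\tag{2}$$
where $\phi=0$ on non-edges.

Call an edge set *Eulerian* if all its degrees are even. An Eulerian subset of a cut is bipartite and so has even size. Expanding (2) gives
$$C(A)=\prod_{e\in\mathrm{cut}(A)}c_e\sum_{\substack{J\subseteq\mathrm{cut}(A)\\ J\text{ Eulerian}}}(-1)^{|J|/2}\prod_{e\in J}t_e .\tag{3}$$
After multiplying out, this is an integer polynomial of degree at most one in each pair $(c_e,s_e)$. Distinct sets $J$ give linearly independent functions.

In particular, $C(x)=c_x\prod_{l\in N(x)}c_{xl}$. Put $\Gamma_{xy}=C(xy)/(C(x)C(y))-1$. Then (3) gives
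$$\Gamma_{xy}=\begin{cases}t_{xy}^2&\text{if }xy\in E\text{ lies in no triangle of }G,\\ t_xt_yt_{xl}t_{yl}&\text{if }xy\notin E\text{ and }N(x)\cap N(y)=\{l\}.\end{cases}\tag{4}$$

We use three elementary facts without further comment:

- Each moment is 1-Lipschitz in each $\phi_e$.
- Comparing state vectors gives $\mathrm{TV}(q_\theta,q_{\theta'})\le\sum_e|\theta_e-\theta'_e|$.
- An event depending on $m$ angles has $\kappa$-smooth probability at most $\kappa^m$ times its uniform probability.

**Lemma A.1.** Let $g\not\equiv0$ be a function of $m$ angles, given by an integer polynomial of degree at most $d\ge1$ in each pair $(c_k,s_k)$. For uniform angles,
$$\Pr\big[|g|\le2^{-5md}\delta^{4d}\big]\le\delta .$$

*Proof.* Write $g$ as a Laurent polynomial in $w_k=e^{\mathrm i\phi_k}$. Its coefficients lie in $2^{-md}\mathbb Z[\mathrm i]$.

Let $w$ be uniform on the unit circle and let $a\in\mathbb C$. Then $|w-a|\ge|\sin(\arg w-\arg a)|$, so $\mathbb E|w-a|^{-1/2}\le\int_0^1u^{-1/2}\,du=2$.

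As a function of $w_1$, the modulus $|g|$ equals $|g_1|$ times at most $2d$ factors of the form $|w_1-a|$, where $g_1$ is the leading coefficient in $w_1$. Hölder's inequality gives
$$\mathbb E_{w_1}|g|^{-1/(4d)}\le2|g_1|^{-1/(4d)}.$$
Iterating over the variables ends at a nonzero coefficient of $g$. Hence $\mathbb E|g|^{-1/(4d)}\le2^m2^{m/4}$, and Markov's inequality finishes the proof. ∎

### A.2 Proof of Proposition 3.3

**A regularity event.** For $x\ne y$ and $\sigma\in\{\pm1\}^{N(x)\cap N(y)}$, let $F_{xy}(\sigma;\phi)$ be the value of $C(xy)$ after replacing $\phi_{xl}$ by $\sigma_l\phi_{xl}$ for each common neighbor $l$. Call $\phi$ *$\gamma$-regular* if
$$|C(v)|\ge\gamma,\qquad|s_e|\ge\gamma,\qquad|F_{xy}(\sigma;\phi)-F_{xy}(\sigma';\phi)|\ge\gamma$$
for all $v\in V$, $e\in\hat E$, $x\ne y$ and $\sigma\ne\sigma'$.

The last difference is a nonzero polynomial. Indeed, if $\sigma_l\neq\sigma'_l$, the term of (3) for the four-cycle $0,x,l,y$ has opposite signs in the two expressions. There are $O(n^24^\Delta)$ conditions, and each involves at most $2\Delta+2$ angles. By Lemma A.1, regularity holds with probability at least $1-\delta$ for some
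$$\gamma=(\delta/n)^{O(1)}(2\kappa)^{-O(\Delta+1)}.$$
If $\Delta=0$, we read the bounds with $\Delta$ replaced by $1$.

Regularity implies $|c_e|\ge\gamma$ for every $e$. We write $O^*(\eta)$ for $(n/\gamma)^{O(1)}\eta$. We may assume that $\eta$ is at most a large fixed power of $\gamma/n$, since otherwise the claims are trivial for a suitable $M_0$.

Define $\vartheta_e\in[0,\pi/2]$ by $\cos\vartheta_e=|c_e|$. For $xy\in E$, define $\tau_{xy}=\mathrm{sgn}(t_xt_yt_{xy})$.

For $A=\{x,y\}$, the sum in (3) is $\sum_I\prod_{l\in I}t_{xl}t_{yl}$, where $I$ ranges over the even subsets of $\{0\}\cup(N(x)\cap N(y))$. It is unchanged if all the products $t_{xl}t_{yl}$ are negated. Therefore
$$F_{xy}(\sigma;\phi)=\mathrm{sgn}\big(C(x)C(y)\big)\,F_{xy}(\sigma\sigma^*;\vartheta),\qquad\sigma_l^*=\tau_{xl}\tau_{yl}.\tag{5}$$
In particular, regularity depends only on $\vartheta$.

**The algorithm.**

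1. Read off the signs of the $C(v)$ and compute $c_v^2=C(v)^2/\prod_{l\in N(v)}c_{vl}^2$. Since $|c_e|,|s_e|\ge\gamma$, this gives every $\vartheta_e$ within $O^*(\eta)$.
2. For each pair $x,y$, compare the estimate of $\mathrm{sgn}(C(x)C(y))\,C(xy)$ with the at most $2^\Delta$ values $F_{xy}(\sigma;\vartheta)$. These values are $\gamma$-separated and are known within $O^*(\eta)$. By (5), the nearest one identifies $\sigma^*$ exactly.
3. We now know $\tau_e\tau_f$ for all adjacent edges $e,f$ of $G$. Fix the sign of one edge in each component and propagate. This gives $\hat\tau$, equal to $\tau$ up to one sign per component.
4. Output $\hat\phi_e=\hat\tau_e\vartheta_e$ for $e\in E$. Output $\hat\phi_v=\vartheta_v$ if $C(v)>0$, and $\hat\phi_v=\vartheta_v+\pi$ otherwise.

**Correctness.** Suppose first that $\vartheta$ is exact. We show that the output reproduces every term of (3), for every $A$.

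The prefactor equals $\prod_{v\in A}C(v)\big/\prod_{e\subseteq A}c_e^2$, so it is reproduced. So are the magnitudes $|t_e|$. Since $J$ has even degree at each vertex, the sign of $\prod_{e\in J}t_e$ is $\prod_{e\in J\cap E}\tau_e$.

Consider the edges of $J$ that meet a given component of $G$. They have even degree at each vertex of that component, and hence also at $0$. They thus form an Eulerian subset of a cut, which has even size. It follows that $J$ has an even number of edges inside each component, so the sign ambiguity in $\hat\tau$ cancels.

All moments agree, and so the distributions agree. The error in $\vartheta$ contributes $O^*(\eta)$ in TV distance. This proves (a).

For (b), step 1 shows that $\vartheta'$ is within $O^*(\eta)$ of $\vartheta$. Hence $\phi'$ is $\gamma/2$-regular. The data of $\theta'$ are then a valid input for both targets, so the algorithm's output on them is within $O^*(\eta)$ of both $q_\theta$ and $q_{\theta'}$. ∎

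### A.3 Proof of Proposition 3.4

Let $e=ij$. At most $2\Delta^2$ vertices lie within distance two of $\{i,j\}$, so some vertex $w$ lies at distance exactly three. After exchanging $i$ and $j$ if necessary, choose a shortest path $i,x,y,w$. Define
$$H=\{i,j,x,y,w\},\qquad U=H\cup N(i)\cup N(j).$$
Let $B$ be the set of vertices of $V\setminus U$ adjacent to $U$, and let $W=U\cup B$. No vertex of $B$ is adjacent to $i$ or $j$.

A *site* is either the pair $\{i,j\}$ or any other single vertex. A union of sites is *admissible*. Moments of admissible sets do not depend on $\phi_{ij}$.

Let $\mathcal F$ consist of the admissible sets $A\subseteq W$ with $|A|\le4$ for which $A\cap B$ is empty, a single vertex, or an edge of $G$. Put $\Phi=(C(A))_{A\in\mathcal F}$. This map depends on two kinds of angles:

- *inner* angles, on the edges inside $W\cup\{0\}$ other than $ij$;
- *outer* angles, on the edges between $B$ and $V\setminus W$.

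The number of these angles and the size of $\mathcal F$ are both $\mathrm{poly}(\Delta)$. The family in Proposition 3.4 is $\mathcal F\cup\{\{j\},\{j,x\}\}$.

#### Rigidity without the edge $ij$

**Lemma A.2.** At almost every point, each vector in the kernel of $d\Phi$ has zero inner components.

*Proof.* For $X\supseteq H$, let $C^X$ denote the moments of the circuit on $G[X]$. Call $X$ *rigid* if its admissible moments of weight at most four have an injective Jacobian almost everywhere, with respect to its angles other than $\phi_{ij}$.

After clearing denominators, each rank condition below is the nonvanishing of a real-analytic function. It therefore holds almost everywhere once it holds at one point. In particular, different conditions may be checked at different points.

*Step 1: $H$ is rigid.* The edges of $G[H]$ are $ij,ix,xy,yw$ and possibly $jx$. Set $\phi_{jx}=0$ if that edge is absent. In this step all moments refer to $G[H]$.

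Take a kernel vector at a generic point, and say that it *fixes* a function if it annihilates its differential. By (4), it fixes $\phi_{xy}$ and $\phi_{yw}$. Using $C(y)$, $C(w)$ and $\Gamma_{xw}$, it also fixes $\phi_y$, $\phi_w$ and $\phi_x$.

Put $\xi_i=t_it_{ix}$ and $\xi_j=t_jt_{jx}$. Formula (3) gives
$$\begin{aligned}C(x)&=c_xc_{xy}\,c_{ix}c_{jx},\\ C(ijx)&=c_xc_{xy}\,c_ic_j,\\ C(ij)&=c_ic_jc_{ix}c_{jx}\,(1+\xi_i\xi_j),\\ C(ijy)&=c_ic_jc_{ix}c_{jx}\,C(y)\big(1+\xi_i\xi_j+(\xi_i+\xi_j)t_yt_{xy}\big).\end{aligned}$$
So the vector fixes $c_{ix}c_{jx}$, $c_ic_j$, $\xi_i\xi_j$ and $\xi_i+\xi_j$. Generically $\xi_i\ne\xi_j$, so it fixes $\xi_i$ and $\xi_j$.

If $jx$ is absent, it fixes $\phi_{ix}$, $\phi_i$ and $\phi_j$ in turn. Otherwise, let $h_i$ and $h_j$ be the derivatives of $\log|t_i|$ and $\log|t_j|$ along the vector. The derivatives of $\log|t_{ix}|$ and $\log|t_{jx}|$ are then $-h_i$ and $-h_j$. Since $d\log|c|=-s^2\,d\log|t|$, we obtain
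$$s_i^2h_i+s_j^2h_j=0,\qquad s_{ix}^2h_i+s_{jx}^2h_j=0 .$$
This system is generically nonsingular, so the vector is zero.

*Step 2: $U$ is rigid.* We add the vertices of $U\setminus H$ one at a time. Suppose $X$ is rigid, and write $\hat X=X\cup\{0\}$. For $A\subseteq X$, define
$$\langle F\rangle_A=\frac1{C^X(A)}\,\mathbb E_z\Big[F(z)\exp\Big(\mathrm i\sum_{e\in\mathrm{cut}(A),\ e\subseteq\hat X}\phi_ez_e\Big)\Big].$$

Give the new vertex $v$ the angles $\phi_{vh}=\zeta\mu_h$, where $h$ ranges over its neighbors in $\hat X$, including $0$, and $\zeta>0$ is small. Put
$$\ell^{\rm in}=\sum_{h\in A}\mu_hz_h,\qquad\ell^{\rm out}=\sum_{h\notin A}\mu_hz_h .$$
Averaging over $z_v$ gives
$$C^{X\cup v}(A)=C^X(A)\langle\cos\zeta\ell^{\rm in}\rangle_A,\qquad C^{X\cup v}(A\cup v)=C^X(A)\langle\cos\zeta\ell^{\rm out}\rangle_A .$$
Hence
$$K(A):=\zeta^{-2}\log\frac{C^{X\cup v}(A\cup v)}{C^{X\cup v}(A)}=\tfrac12\big\langle(\ell^{\rm in})^2-(\ell^{\rm out})^2\big\rangle_A+O(\zeta^2).$$
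This expansion is analytic and may be differentiated. Let $\sigma_h(A)=1$ if $h\in A$, and $\sigma_h(A)=-1$ otherwise. As $\zeta\to0$,
$$\frac{\partial K(A)}{\partial\mu_h}\to f_h(A):=\sigma_h(A)\sum_{h':\ \sigma_{h'}(A)=\sigma_h(A)}\mu_{h'}\langle z_hz_{h'}\rangle_A.\tag{6}$$

Consider the Jacobian with rows $\log|C^{X\cup v}(A)|$ for admissible $A\subseteq X$ of size at most four, and rows $K(A)$ for unions $A$ of at most two sites. Its columns are the angles of $X$ and the $\mu_h$. As $\zeta\to0$, it tends to a block triangular matrix. One diagonal block is the logarithmic Jacobian of $X$, and the other has columns $f_h$. It thus suffices to find a point where the $f_h$ are linearly independent.

For an edge $uu'\ne ij$ of $G[X]$, define the *test point* $(u,u')$ as follows. Set $\phi_{u'}=\phi_{uu'}=\pi/4$, set all other angles of $X$ to zero, and set all $\mu_h=1$. Let $\chi(A)=\mathbf 1[u'\in A,\ u\notin A]$. At this point, the only nonzero correlation between distinct vertices on the same side of the cut is $\langle z_0z_u\rangle_A=-\chi(A)$. So if $v$ is adjacent to $u$, then
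$$f_0=-1+\chi,\qquad f_u=\sigma_u+\chi,\qquad f_h=\sigma_h\quad(h\ne0,u).\tag{7}$$
If $v$ is not adjacent to $u$, then $f_h=\sigma_h$ for all $h$, where $\sigma_0=-1$.

On unions of at most two sites, the functions $1$, $\chi$, and one $\sigma_h$ for each site are linearly independent. Choose $(u,u')=(i,x)$. The only coincidence among the $\sigma_h$ is $\sigma_i=\sigma_j$. If $v$ is adjacent to both $i$ and $j$, the term $\chi$ in (7) separates $f_i$ from $f_j$. The $f_h$ are therefore independent in every case, and $X\cup v$ is rigid.

*Step 3: the boundary.* Let $A\in\mathcal F$ and $T=A\cap B$. In (2), the vertices of $V\setminus W$ contribute an even function of $(z_b)_{b\in T}$. This function equals

- $1$ if $T=\emptyset$;
- a constant $\alpha_b$ if $T=\{b\}$;
- $\alpha_{bb'}+\beta_{bb'}z_bz_{b'}$ if $T=\{b,b'\}$.

Thus $\Phi=\tilde\Phi(\text{inner angles},\alpha,\beta)$, where $\alpha$ and $\beta$ depend only on the outer angles. When all outer angles vanish, $\alpha=1$ and $\beta=0$.

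Treat $\alpha$ and $\beta$ as free variables. We will show that $d\tilde\Phi$ is injective at some point with $\alpha=1$ and $\beta=0$. A maximal minor, viewed as a function of the inner and outer angles, is then nonzero almost everywhere. The lemma follows by the chain rule.

Set $\phi_{bh}=\zeta\mu_{bh}$ for $b\in B$ and its neighbors $h\in U\cup\{0\}$. Reparametrize
$$\alpha_b=e^{\zeta^2a_b},\qquad\alpha_{bb'}=\alpha_b\alpha_{b'}e^{\zeta^2a_{bb'}}.$$
We evaluate all derivatives at $a=0$ and $\beta=0$, with $\phi_{bb'}=0$ on every edge inside $B$. For $A\subseteq U$, use the rows
$$R_0(A)=\log|C(A)|,\qquad R_b(A)=\zeta^{-2}\log\frac{C(A\cup b)}{C(A)},$$
$$R_{bb'}(A)=\zeta^{-2}\log\frac{C(A\cup\{b,b'\})\,C(A)}{C(A\cup b)\,C(A\cup b')},$$
whenever the sets involved belong to $\mathcal F$.

Brackets now refer to $X=U$. When $\beta$ and the angles inside $B$ vanish,
$$C(A\cup T)=\alpha_T\,C^U(A)\Big\langle\prod_{b\in T}\cos\zeta\ell_b^{\rm out}\prod_{b\in B\setminus T}\cos\zeta\ell_b^{\rm in}\Big\rangle_A .$$
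Through order $\zeta^2$, the logarithm of the bracket is a sum of separate terms for the vertices $b$. These terms cancel in the second difference $R_{bb'}$.

Differentiating in $\phi_{bb'}$ inserts $\mathrm iz_bz_{b'}$ if the edge $bb'$ is cut. Differentiating in $\beta_{bb'}$ inserts $z_bz_{b'}$ if $T=\{b,b'\}$. Averaging over $z_b$ and $z_{b'}$ gives
$$\partial_{\phi_{bb'}}\log|C(A\cup T)|=-\mathrm i\zeta^2\langle\ell_b^{\rm out}\ell_{b'}^{\rm in}\rangle_A+O(\zeta^4)\qquad(b\in T,\ b'\notin T),$$
$$\partial_{\beta_{bb'}}\log|C(A\cup\{b,b'\})|=-\zeta^2\langle\ell_b^{\rm out}\ell_{b'}^{\rm out}\rangle_A+O(\zeta^4).$$
The leading term of the $\phi_{bb'}$ derivative depends on $T$ only through $T\cap\{b,b'\}$. It therefore cancels in the second difference for any other pair.

Consequently, the Jacobian has a finite limit as $\zeta\to0$, with the following structure.

- The rows $R_0$ involve only the angles of $U$. This block is generically injective by Step 2.
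- The rows $R_{bb'}$ involve only $a_{bb'}$, $\phi_{bb'}$ and $\beta_{bb'}$. The corresponding columns are
$$1,\qquad g_1(A)=\mathrm i\langle\ell_b^{\rm out}\ell_{b'}^{\rm in}+\ell_b^{\rm in}\ell_{b'}^{\rm out}\rangle_A,\qquad g_2(A)=-\langle\ell_b^{\rm out}\ell_{b'}^{\rm out}\rangle_A .$$
- Apart from the variables already listed, the rows $R_b$ involve only $a_b$ and the $\mu_{bh}$. The corresponding columns are $1$ and the functions $f_h$ of (6).

It remains to check that the last two blocks are generically injective. Choose a neighbor $u\in U$ of $b$, and a neighbor $u'\in U$ of $u$. Since $u\notin\{i,j\}$, we have $uu'\ne ij$.

For the rows $R_b$, use the test point $(u,u')$. The neighbors of $b$ in $U$ lie in distinct sites, so (7) shows that $1$ and the $f_h$ are independent.

For the rows $R_{bb'}$, set $\phi_u=\phi_{u'}=\phi_{uu'}=\pi/4$ and set all other angles of $U$ to zero. Take $\mu_{bu}=\mu_{b'0}=1$ and all other $\mu$ equal to zero. Then
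$$g_1(A)=\mathrm i\,\mathbf 1[u\in A]\,\langle z_uz_0\rangle_A,\qquad g_2(A)=-\mathbf 1[u\notin A]\,\langle z_uz_0\rangle_A .$$
The pair $(g_1,g_2)$ equals $(0,0)$ at $A=\emptyset$, equals $(-1,0)$ at $A=\{u\}$, and equals $(0,1)$ when $A$ is the site of $u'$. These rows use moments of weight at most four. Hence $1,g_1,g_2$ are independent.

At a generic choice of the angles of $U$ and of $\mu$, all blocks are injective. The limit matrix is then injective, and so is $d\tilde\Phi$ for small $\zeta>0$. ∎

#### From rigidity to a short list

The next lemma is a covering argument of the kind developed in [20]. It uses Milnor's theorem [19]: a subset of $\mathbb R^k$ defined by polynomial equations of degree at most $D$ has at most $D(2D-1)^{k-1}$ connected components.

**Lemma A.3.** Let $F=(\Phi,\Psi)$ map $m\ge2$ angles $\psi$ into $[-1,1]^N$. Suppose each coordinate is an integer polynomial of degree at most one in each pair $(c_k,s_k)$. Suppose also that $dF$ and $d\Phi$ have the same maximal rank $d\ge1$. Fix $\eta\in(0,1)$. For all $\psi$ outside a set of uniform measure at most $\delta$, the set
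$$\{\Psi(\psi'):\|\Phi(\psi')-\Phi(\psi)\|_\infty\le\eta\}$$
can be covered by $L=\delta^{-\mathrm{poly}(m,N)}$ cubes of side $\eta$. The bound $L$ does not depend on $\eta$.

*Proof.* Put $b_m=(2m)^{2m}$. By Sard's theorem, the projection of the image of $F$ onto any $d+1$ coordinates has measure zero. We can therefore choose a shifted grid of mesh $\eta$ such that no image point lies on more than $d$ grid hyperplanes.

Let $K$ be a closed grid cube that meets the image. Choose a point of $F^{-1}(K)$ whose image lies on as many grid hyperplanes as possible. These hyperplanes define an algebraic subset of the torus. Let $Y$ be its connected component through the chosen point.

The set $Y\cap F^{-1}(K)$ is closed in $Y$. It is also open in $Y$, because maximality forces all the remaining coordinates to lie strictly inside their intervals. Hence $F(Y)\subseteq K$.

There are at most $2^N(3/\eta)^d$ choices of hyperplanes. By Milnor's theorem in $\mathbb R^{2m}$, each choice gives at most $b_m$ components. Each component maps into at most $2^N$ cubes. So at most $4^Nb_m(3/\eta)^d$ cubes meet the image.

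Next choose a $d\times d$ minor $g\not\equiv0$ of $d\Phi$. By Lemma A.1, we have $|g|\ge\gamma:=2^{-5md}(\delta/2)^{4d}$ outside a set of measure $\delta/2$.

Call a cube $K$ *relevant* to $\psi$ if it meets the image and $\Phi(\psi)$ is within $\eta$ of its projection onto the $\Phi$ coordinates. Fix the $m-d$ angles that are not columns of the minor. By Milnor's theorem, each value of the $d$ chosen coordinates has at most $b_m$ preimages with $g\ne0$, since such preimages are isolated. The area formula and Fubini's theorem give
$$\Pr_\psi\big[\,|g|\ge\gamma\text{ and }K\text{ is relevant}\,\big]\le b_m(3\eta)^d/\gamma .$$

When we sum over cubes, the powers of $\eta$ cancel. By Markov's inequality, outside a further set of measure $\delta/2$, at most
$$L=2\cdot4^N9^db_m^2/(\gamma\delta)$$
cubes are relevant. Their projections onto the $\Psi$ coordinates give the required cover. ∎

#### Eliminating wrong candidates

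Write $\phi=\phi_{ij}$, and let $\psi$ collect the inner and outer angles. By (3),
$$X:=C(j)=P\cos\phi,\qquad Y:=C(jx)=Q\cos\phi+R\sin\phi .$$
Here $\Psi=(P,Q,R)$ depends only on inner angles, since $j,x\in U$. Evaluating at $\phi=0$ and $\phi=\pi/2$ shows that $\Psi\in[-1,1]^3$. The polynomial $R$ is nonzero, because it contains the term for the four-cycle $0,j,i,x$.

By Lemma A.2, $d(\Phi,\Psi)$ and $d\Phi$ have equal rank almost everywhere, and hence equal maximal rank. Apply Lemma A.3 with failure probability $\delta/3$. It gives a list of $L=\delta^{-\mathrm{poly}(\Delta)}$ cube centers $(\bar P,\bar Q,\bar R)$. This list depends on $\psi$ but not on $\phi$.

By Lemma A.1, we also have $|X|,|R|\ge\gamma$ outside a set of measure $\delta/3$, for some $\gamma=\delta^{O(1)}2^{-O(\Delta)}$.

Suppose $\theta'$ matches all the chosen moments within $\eta$. Then $(P',Q',R')$ is within $\eta$ of some center. The primed quantities satisfy the identity
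$$R'^2X'^2+(P'Y'-Q'X')^2-P'^2R'^2=0 .$$
Consequently, for that center,
$$f(\phi):=\bar R^2X^2+(\bar PY-\bar QX)^2-\bar P^2\bar R^2=O(\eta).\tag{8}$$

Put $k=\bar PQ-\bar QP$. Then $f=a_1\cos^2\phi+2a_2\cos\phi\sin\phi+a_3\sin^2\phi$, where
$$a_1=\bar R^2(P^2-\bar P^2)+k^2,\qquad a_2=k\bar PR,\qquad a_3=\bar P^2(R^2-\bar R^2).$$
These coefficients do not depend on $\phi$.

Call a center *wrong* if $\max_r|a_r|\ge\sqrt\eta$. For a wrong center, $f=b_0+b_1\cos(2\phi-\phi_0)$ with $|b_0|+|b_1|\ge\sqrt\eta$. If (8) holds for any value of $\phi$, then $|b_1|\ge\sqrt\eta/3$. It follows that (8) holds only on a set of $\phi$ of measure $O(\eta^{1/4})$. The probability that some wrong center satisfies (8) is therefore $O(L\eta^{1/4})$. This is at most $\delta/3$ when $\Pi$ is large enough.

Outside these three bad events, the center associated with $\theta'$ has $|a_r|<\sqrt\eta$ for all $r$. We may take $\eta$ smaller than any fixed power of $\gamma$. Since $|P'|\ge|X'|\ge\gamma-\eta$, we have $|\bar P|\ge\gamma/2$. The bounds on $a_2$, $a_3$ and $a_1$ then give, in that order,
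$$|k|\le2\sqrt\eta/\gamma^2,\qquad\bar R^2\ge\gamma^2/2,\qquad|P^2-\bar P^2|=O(\sqrt\eta/\gamma^2).$$
Finally,
$$|\cos^2\phi-\cos^2\phi'|=\Big|\frac{X^2}{P^2}-\frac{X'^2}{P'^2}\Big|=O(\sqrt\eta/\gamma^6)\le\eta^{1/3}.$$
This proves Proposition 3.4. ∎

### A.4 Proof of Theorem 3.1

The distribution is a product over the components of $G$, so we treat large and small components separately.

**Components with more than $2\Delta^2$ vertices.** Apply Proposition 3.4 to each edge, with uniform failure probability $\delta/(3n^2\kappa^{\Pi(\Delta)})$. Apply Proposition 3.3 with failure probability $\delta/3$. We can choose
$$\eta=\big(\varepsilon\delta/(\kappa n)\big)^{\mathrm{poly}(\Delta)}$$
so that Proposition 3.4 applies and $M_0\eta^{1/3}\le\varepsilon/2$. With probability at least $1-2\delta/3$ under the smooth law, all their conclusions hold.

Estimate the required moments within $\eta/4$. For each edge $e$, search a grid of mesh $\eta/(4\Pi(\Delta))$ in its at most $\Pi(\Delta)$ local angles. Accept any grid point whose moments are within $\eta/2$ of the estimates.

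The grid point nearest to the truth is acceptable. Every acceptable point matches the true moments within $\eta$, and so gives $c_e^2$ within $\eta^{1/3}$. Proposition 3.3(a) now returns a model with TV error at most $\varepsilon/2$. The searches take time $\mathrm{poly}(n)\,\eta^{-\mathrm{poly}(\Delta)}$.

**Components with at most $2\Delta^2$ vertices.** Estimate all moments of the component, and search a grid in all its angles for a point matching the true moments within $\eta$. By Parseval's identity and the Cauchy–Schwarz inequality, the TV error is at most $2^{\Delta^2}\eta$. We may assume this is at most $\varepsilon/(2n)$.

By Hoeffding's inequality, $\mathrm{poly}(\Delta)\,\eta^{-2}\log(n/\delta)$ samples provide all the estimates with probability at least $1-\delta/3$. This proves (a).

For (b), take $M\ge\eta^{-2}$. If $\mathcal L(\theta')\le\lambda_4/M$, then all moments of weight at most four agree within $\eta$. Proposition 3.4 and Proposition 3.3(b) give the conclusion. ∎

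### A.5 Proof of Theorem 3.5

We express each $t_e^2$, for $e\in E$, through moments of weight at most two.

If $e$ lies in no triangle, use (4). If a vertex $v$ lies in no triangle, this handles all its edges, and $C(v)$ then gives $t_v^2$.

Now let $xy$ lie in a triangle $xyk$. Since the minimum degree is at least three, we can choose
$$u\in N(x)\setminus\{y,k\},\qquad v\in N(y)\setminus\{x,k\},\qquad w\in N(v)\setminus\{y\}.$$
No connected subgraph on at most seven vertices contains two distinct cycles. Hence none of $u,v,w$ lies in a triangle. For the same reason, $x$ is the only common neighbor of the nonadjacent vertices $u,y$, and $v$ is the only common neighbor of the nonadjacent vertices $y,w$. By (4),
$$t_y^2=\frac{\Gamma_{yw}^2}{t_w^2\,t_{yv}^2\,t_{vw}^2},\qquad t_{xy}^2=\frac{\Gamma_{uy}^2}{t_u^2\,t_y^2\,t_{ux}^2}.$$
The first right-hand side is already known, and it then determines the second.

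On the regularity event of Appendix A.2, we have $|C(v)|\ge\gamma$ and $\gamma\le|t_e|\le1/\gamma$. Moment errors of size $\eta$ therefore cause relative errors $O^*(\eta)$ in all these formulas. Thus every $c_e^2=1/(1+t_e^2)$ is obtained within $O^*(\eta)$. Proposition 3.3(a) and Hoeffding's inequality give the learning algorithm.

For the inequality, put $\eta=\sqrt{\mathcal L(\theta')/\lambda_2}$. This bounds all differences between moments of weight at most two. If $\eta$ exceeds a large fixed power of $\gamma/n$, the claim is trivial. Otherwise, the same formulas apply to $\theta'$, because their denominators remain nonzero. The data of $\theta'$ are then within $O^*(\eta)$ of those of $\theta$, and Proposition 3.3(b) applies. ∎

### A.6 Proof of Theorem 3.6 and Corollary 3.7

We use the standard SQ strategy of comparing the target with the uniform distribution $q_{\rm unif}$, as in [8].

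**Distance from a fixed distribution.** Fix an outcome $\omega$ and a vertex $v$. Splitting the amplitude according to $z_v$ gives
$$2^nq_\theta(\omega)=\tfrac12\big|e^{\mathrm i\theta_v}a_+\pm e^{-\mathrm i\theta_v}a_-\big|^2 .$$
Here $a_\pm$ is $2^{(n-1)/2}$ times the amplitude on $G-v$ with vertex angles $\theta_l\pm\theta_{vl}$ for $l\in N(v)$.

Each pair $(\theta_l+\theta_{vl},\,\theta_l-\theta_{vl})$ is uniform on the torus. So $a_+$ and $a_-$ are independent and identically distributed, conditional on the other angles of $G-v$. Averaging over $\theta_v$ gives
$$\mathbb E_{\theta_v}\big|2^nq_\theta(\omega)-1\big|\ge\max\Big\{\Big|\tfrac12\big(|a_+|^2+|a_-|^2\big)-1\Big|,\ \tfrac2\pi|a_+a_-|\Big\}.$$
With probability at least $1/2$, the numbers $|a_+|^2$ and $|a_-|^2$ lie on the same side of $2/3$. In that case the right-hand side is at least $1/3$. Hence $\mathbb E\,\mathrm{TV}(q_\theta,q_{\rm unif})\ge1/12$.

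Adding $\pi/2$ to $\theta_v$ flips output bit $v$, so the ensemble is invariant under bit flips. Averaging over all flips and using convexity gives $\mathbb E\,\mathrm{TV}(q_\theta,q)\ge1/12$ for every fixed distribution $q$.

**Concentration of queries.** The same symmetry shows that $\mathbb E[C(A)C(A')]=0$ for $A\ne A'$. For $|g|\le1$, Parseval's identity and (1) give
$$\mathbb E_\theta\big(\mathbb E_{q_\theta}g-\mathbb E_{q_{\rm unif}}g\big)^2=\sum_{A\ne\emptyset}\hat g(A)^2\,2^{-r^A}\le2^{-d-1}.$$

Fix the learner's coins. Answer each query by its expectation under $q_{\rm unif}$ whenever that answer is within tolerance. Except with probability $T2^{-d-1}/\tau^2$, all queries are answered this way, and the output is a fixed distribution. The expected error is thus at least $1/12-T2^{-d-1}/\tau^2$.

A $(1/50,1/50)$-learner has expected error at most $1/25<1/24$. Therefore $T/\tau^2\ge2^d/12$.

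In Corollary 3.7, necessity follows from this bound with $d=\Omega(\Delta)$. Sufficiency follows from Theorems 3.1 and 3.5, and the statement about gradients follows from (1). ∎

### A.7 Proof of Theorem 3.11

We let the measurement outcomes of a bounded-degree circuit select a random IQP instance. This idea comes from [21, 22].

**The ensemble.** Draw $\mathsf C\sim\mathcal D_n$. Replace each vertex $v$ of degree $k$ by a path
$$v_0,w_1,v_1,\dots,w_k,v_k,$$
with a CZ gate on every path edge. Apply the vertex gate of $v$ to $v_0$. Attach the $k$ edge gates of $v$ to $v_1,\dots,v_k$, one to each.

Up to a phase, CZ is a product of $Z$ and $ZZ$ rotations, so this is a circuit as in Definition 2.1. Its graph consists of disjoint paths and a matching between different paths. It is therefore triangle-free and has degree at most three. It has $N=n+2m$ qubits, where $m$ is the number of $w$-qubits. Call its output distribution $q_{\mathsf C}$.

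Obtain $\theta$ by perturbing every angle independently and uniformly in an interval of length $N^{-2}$. Then $\mathrm{TV}(q_\theta,q_{\mathsf C})=O(1/N)$. Conditional on $\mathsf C$, the angles are $O(N^2)$-smooth. Theorem 3.5 proves item 1.

**Output probabilities.** Fix an outcome $\omega\in\{0,1\}^N$ of the unperturbed circuit. In its amplitude, summing over the bit of $w_r$ forces the bits of $v_{r-1}$ and $v_r$ to differ by $\omega_{w_r}$. One free bit remains for each original vertex. It follows that
$$q_{\mathsf C}(\omega)=4^{-m}P_{T_\omega\mathsf C}(0).$$
Here $T_\omega$ negates a set of edge angles determined by $\omega$. It also adds $\pi/2$ to $\theta_v$ whenever $\sum_r\omega_{v_r}$ is odd.

A negated nonzero edge angle returns to $\{\pi/8,\pi/4,3\pi/8\}$ when we add $\pi/2$. This change is compensated, up to a phase, by adding $\pi/2$ at both endpoints. For a fixed graph and a fixed $\omega$, the map $T_\omega$ is thus an efficiently invertible permutation of the angle choices in $\mathcal D_n$.

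**The reduction.** Suppose a sampler as in item 2 exists, with output distribution $\tilde q_\theta$. It reads only polynomially many digits of the angles.

Given $\mathsf C'\sim\mathcal D_n$, draw $\omega$ uniformly, put $\mathsf C=T_\omega^{-1}\mathsf C'$, and draw the perturbation $\theta$. Then $\mathsf C\sim\mathcal D_n$, and $\omega$ is uniform conditional on $(\mathsf C,\theta)$. Hence
$$\mathbb E\big|4^m\tilde q_\theta(\omega)-P_{\mathsf C'}(0)\big|=2^{-n}\,\mathbb E\|\tilde q_\theta-q_{\mathsf C}\|_1\le(2\varepsilon_0+o(1))\,2^{-n}.\tag{9}$$

Lemma 6 of [18] states that $\mathbb EP_{\mathsf C'}(0)=2^{-n}$ and, for a large enough constant $c$, that $\mathbb EP_{\mathsf C'}(0)^2\le5\cdot4^{-n}$. The Paley–Zygmund inequality gives
$$\Pr\big[P_{\mathsf C'}(0)\ge\alpha2^{-n}\big]\ge(1-\alpha)^2/5 .$$
Choose $\alpha>0$ so that the right-hand side exceeds $c_0$.

Apply Markov's inequality twice to (9). For all but an $O(\varepsilon_0/\alpha)+o(1)$ fraction of the instances $\mathsf C'$, the error is at most $\alpha2^{-n}/4$ with probability at least $9/10$ over the reduction's coins.

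Stockmeyer's algorithm [23] estimates $\tilde q_\theta(\omega)$ to inverse-polynomial relative error in $\mathrm{FBPP}^{\mathrm{NP}}$. For a small enough constant $\varepsilon_0$, we therefore approximate $P_{\mathsf C'}(0)$ to relative error $1/4+o(1)$ on more than a $c_0$ fraction of instances. By the conjecture and Toda's theorem, the polynomial hierarchy collapses. This contradiction proves item 2. ∎
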